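# The Complexity of a Restarted Dai-Kou Conjugate Gradient Method on Nearly Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai and Kou restart their conjugate gradient algorithm according to a ratio that equals one on quadratic functions. We ask how close to one this ratio must be for the method to keep the speed of the linear conjugate gradient method. Let the objective be strongly convex with Lipschitz gradient and condition number $\kappa$. Suppose that the ratio, suitably normalized, is within $\omega\le 0.01$ of one on every segment, and that each line search reduces the absolute slope to at most $\omega$ times its initial value. With a cumulative form of Powell's restart test and a maximal cycle length between $\sqrt\kappa$ and $10\kappa$, the worst-case number of iterations for relative accuracy $\varepsilon$ is $\Theta((\sqrt\kappa+\sqrt\omega\,\kappa)\ln(1/\varepsilon))$. With exact line searches, the lower bound also holds without restarts. It comes from a function on which the conjugate gradient parameter vanishes periodically. In contrast, a suitably restarted Fletcher-Reeves method needs only $O((\sqrt\kappa+\omega\kappa)\ln(1/\varepsilon))$ iterations.

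**Key words:** conjugate gradient method, adaptive restart, nearly quadratic function, worst-case complexity, unconstrained optimization.

## 1 Introduction

This paper concerns the problem

$$\min\ f(x),\quad x\in\mathcal R^n, \tag{1.1}$$

where the function $f$, with gradient $g$, satisfies

**Assumption 1.1.** *(i) $f$ is strongly convex with modulus $\mu>0$; (ii) $g$ is Lipschitz continuous with constant $L$ in the Euclidean norm.*

We write $\kappa=L/\mu$ and denote the minimizer by $x^*$. A conjugate gradient method starts from $d_0=-g_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.2}$$

where $g_k=g(x_k)$. Let $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\Delta_k=f(x_k)-f(x^*)$. We count the iterations needed to reach $\Delta_k\le\varepsilon\Delta_0$.

The Fletcher-Reeves (FR) method [9] takes $\beta_k^{FR}=\|g_{k+1}\|^2/\|g_k\|^2$. By projecting the scaled memoryless BFGS direction, Dai and Kou [6] obtained parameters of the form

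$$\beta_k=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\theta_k\frac{\|y_k\|^2}{d_k^Ty_k}\frac{g_{k+1}^Td_k}{d_k^Ty_k}. \tag{1.3}$$

Their suggested scalings give $\theta_k\in[1,2)$, and they recommend $\theta_k\equiv1$. We allow any $\theta_k\in[0,2]$, so the Hestenes-Stiefel [13] and Hager-Zhang [12] formulae are included. Under exact line searches, all these choices coincide with the Polak-Ribière-Polyak (PRP) formula.

To decide when to restart, Dai and Kou monitor the ratio (see also [7])

$$r_k=\frac{2\,(f(x_{k+1})-f(x_k))}{(g_k+g_{k+1})^Ts_k}. \tag{1.4}$$

They treat the function as quadratic along a step if $|r_k-1|\le10^{-3}$. This tolerance does not depend on $\kappa$, which raises a question: *if a function passes such a test on every segment, how fast does the method minimize it?* To make this precise, define

$$E(x,z)=2(f(z)-f(x))-(g(x)+g(z))^T(z-x),\qquad \omega(f)=\sup_{x\ne z}\frac{|E(x,z)|}{(g(z)-g(x))^T(z-x)}. \tag{1.5}$$

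For an exact line search from $x=x_k$ to $z=x_{k+1}$, the quotient in (1.5) is $|r_k-1|$. We measure the accuracy of the line search by

$$|g_{k+1}^Td_k|\le\sigma\,|g_k^Td_k|. \tag{1.6}$$

On quadratic functions with exact line searches, $O(\sqrt\kappa\ln(1/\varepsilon))$ iterations suffice. The classical extensions to nearly quadratic functions are the $n$-step quadratic convergence theorems of Cohen [4] and Lenard [18]. These are local and use cycles as long as the dimension.

Under Assumption 1.1 alone, Nemirovsky and Yudin [19] showed that standard conjugate gradient methods do not keep the $\sqrt\kappa$ bound. Das Gupta *et al.* [8] proved a bound of order $\kappa^2\ln(1/\varepsilon)$ for the PRP method with exact line searches, and computed examples on which it does no better than steepest descent. Complexity bounds for restarted variants on general smooth functions appear in [3, 21]. Karimi and Vavasis [15, 16] recovered the order $\sqrt\kappa$ by inserting subspace minimizations or accelerated gradient steps, so their methods are no longer of the form (1.2). We know of no earlier sharp bound for (1.2)-(1.3) in terms of the distance of $f$ from a quadratic.

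Our main contribution is such a bound. On the functions with $\omega(f)\le\omega\le0.01$, with $\sigma\le\omega$ and a maximal cycle length in $[\sqrt\kappa,10\kappa]$, the restarted method of Algorithm 3.1 has worst-case complexity

$$\Theta\big((\sqrt\kappa+\sqrt\omega\,\kappa)\ln(1/\varepsilon)\big). \tag{1.7}$$

Thus it keeps the order of the linear method exactly when $\omega=O(1/\kappa)$. The square root of $\omega$ is caused by the formula (1.3): for a restarted FR method, we prove the upper bound with $\omega$ in place of $\sqrt\omega$.

Section 2 relates $\omega(f)$ to the loss of orthogonality between successive gradients. Section 3 gives the algorithm and the upper bounds, and Section 4 constructs the matching example. The last section discusses what remains open.

## 2 The Ratio and the Loss of Orthogonality

Let $D(z,x)=f(z)-f(x)-g(x)^T(z-x)$ be the Bregman distance. Then $E(x,z)=D(z,x)-D(x,z)$, and the denominator in (1.5) is $D(z,x)+D(x,z)$. Hence $(1-\omega(f))/(1+\omega(f))$ is the symmetry coefficient of Bauschke *et al.* [2]; see also [22].

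In particular, $\omega(f)\le\delta$ whenever, for some positive definite matrix $A$,

$$f(x)-\tfrac{1-\delta}2x^TAx\quad\text{and}\quad\tfrac{1+\delta}2x^TAx-f(x)\quad\text{are convex}. \tag{2.1}$$

Our lower bound uses a function of this type. The upper bounds need no such matrix, because they compare only three successive iterates.

**Lemma 2.1.** *For any points $x_{k-1}$, $x_k$ and $x_{k+1}$,*

$$y_k^Ts_{k-1}-y_{k-1}^Ts_k=E(x_{k-1},x_k)+E(x_k,x_{k+1})-E(x_{k-1},x_{k+1}). \tag{2.2}$$

*Consequently, if $f$ satisfies Assumption 1.1 and $\omega(f)\le\nu<1$, then*

$$(1-\nu)|y_k^Ts_{k-1}|\le(1+\nu)|y_{k-1}^Ts_k|+2\nu\,(s_{k-1}^Ty_{k-1}+s_k^Ty_k). \tag{2.3}$$

*Proof.* The function values cancel on the right of (2.2). What remains is

$$(g_{k-1}+g_{k+1})^T(s_{k-1}+s_k)-(g_{k-1}+g_k)^Ts_{k-1}-(g_k+g_{k+1})^Ts_k,$$

which equals the left side. By (1.5), its absolute value is at most

$$\nu\left[s_{k-1}^Ty_{k-1}+s_k^Ty_k+(s_{k-1}+s_k)^T(y_{k-1}+y_k)\right].$$

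Expanding the last product gives (2.3). □

Until the end of Section 3, we suppose that Assumption 1.1 holds and that, for some $\nu>0$,

$$\max\{\omega(f),\sigma\}\le\nu\le0.01. \tag{2.4}$$

We also suppose that no gradient vanishes, since otherwise $x^*$ has been found. We shall use the standard inequalities (see [20, Section 2.1])

$$\|y_k\|^2\le L\,s_k^Ty_k,\qquad\|g_k\|^2\ge2\mu\Delta_k,\qquad\mu\|x_k-x^*\|^2\le2\Delta_k, \tag{2.5}$$

and the notation

$$G_k=\|g_k\|^2,\quad m_k=-g_k^Td_k,\quad h_k=-g_k^Ts_k,\quad t_k=\frac{g_{k+1}^Td_k}{g_k^Td_k},\quad e_k=g_{k+1}^Tg_k,\quad\chi_k=\frac{\beta_k}{\beta_k^{FR}}.$$

Thus $|t_k|\le\nu$ and $s_k^Ty_k=(1-t_k)h_k$.

We call $x_0,\dots,x_l$ a *regular cycle* if it is generated by (1.2) and (1.6) from $d_0=-g_0$, with any parameters $\beta_k$ such that

$$\sum_{k=0}^{l-2}|\chi_k-1|\le\frac15. \tag{2.6}$$

To measure the loss of conjugacy, put $q_k=|d_k^Ty_{k-1}|/(Lh_{k-1})$ for $k\ge1$. We set $q_0=0$ and $\chi_{-1}=1$.

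**Lemma 2.2.** *In a regular cycle, we have for $0\le k<l$ that*

$$|m_k/G_k-1|\le2\nu,\qquad2(\Delta_k-\Delta_{k+1})\ge(1-3\nu)h_k>0. \tag{2.7}$$

*If, further, $q_j\le0.1$ for all $j\le k$, then*

$$G_k+G_{k+1}\le2Lh_k,\qquad|e_k|\le\big(16\nu+(1+7\nu)\chi_{k-1}q_k\big)Lh_k. \tag{2.8}$$

*Proof.* We have $m_0=G_0$ and $m_{k+1}/G_{k+1}=1+t_k\chi_km_k/G_k$. Since $|\chi_k|\le1.2$, the first part of (2.7) follows by induction. In particular, $d_k$ is a descent direction and $\alpha_k>0$. The second part follows from

$$(1+t_k)h_k-2(\Delta_k-\Delta_{k+1})=E(x_k,x_{k+1})\le\nu(1-t_k)h_k.$$

We prove (2.8) by induction, first showing that

$$|e_k|\le5\nu G_k+\big(6\nu+(1+7\nu)\chi_{k-1}q_k\big)Lh_k. \tag{2.9}$$

For $k=0$, this holds because $e_0=t_0G_0$. For $k\ge1$, the relation $g_k=-d_k+\beta_{k-1}d_{k-1}$ gives

$$e_k=t_km_k+\frac{\beta_{k-1}}{\alpha_{k-1}}\left(y_k^Ts_{k-1}-t_{k-1}h_{k-1}\right). \tag{2.10}$$

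By (2.7) and (2.3), respectively,

$$0<\frac{\beta_{k-1}}{\alpha_{k-1}}\le(1+2\nu)\chi_{k-1}\frac{G_k}{h_{k-1}},\qquad|y_k^Ts_{k-1}|\le\frac{1+\nu}{1-\nu}\left(\frac{q_kLh_{k-1}h_k}{m_k}+2\nu(h_{k-1}+h_k)\right).$$

We insert these bounds into (2.10). Since $(1+2\nu)\chi_{k-1}\le1.25$ and $\frac{(1+\nu)(1+2\nu)}{(1-\nu)(1-2\nu)}\le1+7\nu$, we obtain

$$|e_k|\le5\nu G_k+3\nu\,G_kh_k/h_{k-1}+(1+7\nu)\chi_{k-1}q_kLh_k.$$

The induction hypothesis $G_k\le2Lh_{k-1}$ now gives (2.9).

By (2.5), (2.9) and $q_k\le0.1$,

$$G_k+G_{k+1}=\|y_k\|^2+2e_k\le0.1\,G_k+1.4\,Lh_k.$$

This proves the first part of (2.8). Substituting it into (2.9) proves the second. □

**Remark 1.** Dai and Kou mention Powell's quantity $\xi_k=e_k/G_{k+1}$ [23] as another basis for restarts. It is closely linked to their ratio. For the formula (1.3) with exact line searches, we have $y_{k-1}^Ts_k=0$, so (2.2) and (2.10) give

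$$\xi_k=\frac{\beta_{k-1}}{\alpha_{k-1}G_{k+1}}\big[E(x_{k-1},x_k)+E(x_k,x_{k+1})-E(x_{k-1},x_{k+1})\big].$$

The ratios $r_{k-1}$ and $r_k$ test two sides of a triangle. Powell's quantity also involves the third side, along which no search is made.

## 3 Algorithm and Convergence Analysis

We restart as soon as the cycle would cease to be regular.

**Algorithm 3.1.** ***(The method (1.3) with a cumulative restart test)***

*Step 0.* Choose $x_0$, $\sigma\ge0$ and $M\in\{1,2,\dots\}\cup\{\infty\}$. Set $d_0=-g_0$ and $k=Iter=Drift=0$.

*Step 1.* Find $\alpha_k$ satisfying (1.6) and let $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.

*Step 2.* Compute $\beta_k$ by (1.3) with $\theta_k\in[0,2]$. Add $1$ to $Iter$ and $|\beta_k/\beta_k^{FR}-1|$ to $Drift$.

*Step 3.* If $Drift>1/5$ or $Iter=M$, set $d_{k+1}=-g_{k+1}$ and $Iter=Drift=0$. Otherwise compute $d_{k+1}$ by (1.2). Increase $k$ by one and go to Step 1.

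With exact line searches, $Drift$ is the sum of the values $|\xi_k|$ since the last restart. On a quadratic function it then stays zero, and the algorithm with $M=\infty$ is the linear conjugate gradient method. No truncation is needed, since $\beta_k\le0$ causes a restart.

The next lemma shows that a regular cycle makes accelerated progress. Its proof uses a weighted sum of gradients, as in [15, 19], and the recursion for $\|d_k\|^2/\|g_k\|^4$ from the theory of the FR method [1]. Products of the ratios $\chi_k$ were used for global convergence in [14].

**Lemma 3.2.** *If a regular cycle satisfies $G_k\le2Lh_k$ for $0\le k<l$, then*

$$\ln\frac{\Delta_0}{\Delta_l}\ge\frac1{60}\min\left\{\frac{l^2}\kappa,\ \frac l{\sqrt\kappa},\ \frac1\nu\right\}. \tag{3.1}$$

*Proof.* We may assume that $\nu\ln(\Delta_0/\Delta_l)<1/60$. For $0\le k<l$, define

$$\pi_k=\prod_{j<k}\chi_j,\qquad v_k=\frac{d_k}{\pi_kG_k},\qquad W_k=\sum_{j\le k}\frac1{\pi_j^2G_j},\qquad\Phi_k=\pi_k\Delta_kW_k,$$

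with $v_{-1}=0$ and $W_{-1}=0$. By (2.6), $\pi_k/\pi_j\in[4/5,5/4]$ for all $j,k$.

From (1.2) we have $v_k=v_{k-1}-g_k/(\pi_kG_k)$. Therefore

$$\|v_k\|^2=\sum_{j\le k}\frac{2m_j-G_j}{(\pi_jG_j)^2}\le(1+4\nu)W_k \tag{3.2}$$

and

$$v_k^T(x^*-x_k)=\sum_{j\le k}\frac{g_j^T(x_j-x^*)}{\pi_jG_j}-\sum_{j<k}v_j^Ts_j. \tag{3.3}$$

Applying (1.5) to $x^*$ and $x_j$ gives $\frac{1+\nu}2g_j^T(x_j-x^*)\ge\Delta_j$. Moreover, $v_j^Ts_j=h_j(G_j/m_j)\pi_j\|v_j\|^2$. Since $\frac{(1+\nu)(1+4\nu)}{(1-2\nu)(1-3\nu)}\le1+11\nu$, it follows from (2.7) and (3.2) that

$$\tfrac{1+\nu}2\,v_j^Ts_j\le(1+11\nu)\,\pi_jW_j(\Delta_j-\Delta_{j+1}).$$

We insert these two bounds into (3.3), write $1/(\pi_jG_j)=\pi_j(W_j-W_{j-1})$, and sum by parts. This yields

$$\tfrac{1+\nu}2\,v_k^T(x^*-x_k)\ge\Phi_k-\sum_{j<k}\Phi_j\left[(\chi_j-1)\frac{\Delta_{j+1}}{\Delta_j}+11\nu\frac{\Delta_j-\Delta_{j+1}}{\Delta_j}\right]. \tag{3.4}$$

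The absolute values of the brackets sum to at most $\frac15+11\nu\ln(\Delta_0/\Delta_l)<\frac12$. By (2.5) and (3.2), the left side of (3.4) is at most $\sqrt{\Phi_k/\mu}$. Taking $k$ to maximize $\Phi_k$, we find that $\max_k\Phi_k\le4/\mu$. As $\pi_j^2\le\frac{25}{16}\pi_k$, this implies

$$\Delta_k\sum_{j\le k}\frac1{G_j}\le\frac{25}{4\mu},\qquad0\le k<l. \tag{3.5}$$

Now let $0\le i<k\le l$. The hypothesis and (2.7) give $\sum_{j=i}^{k-1}G_j\le4L(\Delta_i-\Delta_k)/0.97$. By (3.5) and the Cauchy-Schwarz inequality,

$$(k-i)^2\le\sum_{j=i}^{k-1}G_j\ \sum_{j=i}^{k-1}\frac1{G_j}\le30\kappa\left(\frac{\Delta_i}{\Delta_k}-1\right). \tag{3.6}$$

If $l^2\le30\kappa$, take $i=0$ and $k=l$ to get $\ln(\Delta_0/\Delta_l)\ge l^2/(60\kappa)$. Otherwise the cycle contains at least $l/(13\sqrt\kappa)$ disjoint blocks of $\lceil\sqrt{30\kappa}\,\rceil$ steps, and by (3.6) each block at least halves $\Delta$. In both cases (3.1) holds. □

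**Theorem 3.3.** *Suppose that Assumption 1.1 and (2.4) hold, and let $T=\max\{\sqrt\kappa,\sqrt\nu\,\kappa\}$. If $\sqrt\kappa\le M\le T/\nu$, and in particular if $\sqrt\kappa\le M\le10\kappa$, then Algorithm 3.1 satisfies*

$$\Delta_k\le\Delta_0\exp\left(-\frac{k-\sqrt\kappa}{140\,T}\right)\quad\text{for all }k\ge0. \tag{3.7}$$

*For any larger $M$, including $M=\infty$, the bound (3.7) holds as long as $\Delta_k>e^{-1/(60\nu)}\Delta_0$.*

*Proof.* Consider the iterates from one restart up to, at most, the next. Renumber them as $x_0,\dots,x_l$ and let $\lambda=\ln(\Delta_0/\Delta_l)$. By Step 3, they form a regular cycle.

For $k<l$, the formula (1.3) reads

$$\beta_k(1-t_k)m_k=G_{k+1}-e_k+\frac{\theta_kt_k\|y_k\|^2}{1-t_k}. \tag{3.8}$$

By (2.5), the last term has absolute value at most $2\nu Lh_k$. For $k<l-1$, this term equals $d_{k+1}^Ty_k$. Hence $q_k\le2\nu$ throughout the cycle, and Lemma 2.2 gives

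$$G_k+G_{k+1}\le2Lh_k,\qquad|e_k|\le19\nu Lh_k.$$

Thus Lemma 3.2 applies. Since $l\le M\le T/\nu$, it shows that

$$\lambda\ge\tfrac1{60}\min\{l^2/\kappa,\ l/T\}. \tag{3.9}$$

Next we bound the growth of $Drift$. We have $\chi_kG_{k+1}=\beta_kG_k$, and $G_k/((1-t_k)m_k)$ is within $4\nu$ of one. So (3.8) gives

$$|\chi_k-1|\,G_{k+1}\le4\nu G_{k+1}+1.04\cdot21\,\nu Lh_k\le30\,\nu Lh_k.$$

Using $G_{k+1}\ge2\mu\Delta_l$ and (2.7), we get

$$\sum_{k<l}|\chi_k-1|\le31\,\nu\kappa\,(e^\lambda-1). \tag{3.10}$$

There are three cases.

(i) The cycle ends with $l=M$. Then $l\ge\sqrt\kappa$, and (3.9) gives $\lambda\ge l/(60T)$.

(ii) The cycle ends with $Drift>1/5$. Then (3.10) gives

$$\lambda\ge\frac1{310}\min\left\{1,\frac1{\nu\kappa}\right\}\ge\frac\kappa{310\,T^2}.$$

By (3.9), either $\lambda\ge l/(60T)$ or $\lambda\ge l^2/(60\kappa)$. In the latter event, the geometric mean of the two lower bounds gives $\lambda\ge l/(140T)$.

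(iii) The cycle is unfinished. Then (3.9) gives $\lambda\ge(l-\sqrt\kappa)/(60T)$, and also $\lambda\ge0$.

Summing over the cycles proves (3.7). The upper bound on $M$ was used only to remove the term $1/\nu$ from (3.1). That term cannot attain the minimum while the total logarithmic decrease is less than $1/(60\nu)$, which proves the last statement. □

The same lemmas give a better dependence on $\nu$ for the FR method, provided that its restart period is chosen from $\nu$.

**Theorem 3.4.** *Suppose that Assumption 1.1 and (2.4) hold. The FR method with the line search (1.6), restarted every $M=\lceil1/(250\nu)\rceil$ iterations, satisfies*

$$\Delta_k\le\Delta_0\exp\left(-\frac{k-\sqrt\kappa}{60\,T'}\right)\quad\text{for all }k\ge0,\qquad\text{where }T'=\max\{\sqrt\kappa,\ 250\nu\kappa\}. \tag{3.11}$$

*Proof.* Every cycle is regular because $\chi_k\equiv1$. Within a cycle,

$$d_{k+1}^Ty_k=e_k+G_{k+1}\big((1-t_k)m_k/G_k-1\big).$$

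If $q_j\le0.1$ for all $j\le k$, Lemma 2.2 therefore gives

$$q_{k+1}\le(1+7\nu)q_k+24\nu\le q_k+25\nu.$$

By induction, $q_k\le25\nu k\le0.1$ for $k<M$. So (2.8) holds and Lemma 3.2 applies.

Since $M\le1/\nu$ and $\kappa/M\le T'$, a complete cycle reduces $\ln\Delta$ by at least $M/(60T')$. An unfinished cycle of length $l$ reduces it by at least $(l-\sqrt\kappa)/(60T')$. Summing these bounds gives (3.11). □

## 4 A Matching Lower Bound

Case (ii) in the proof of Theorem 3.3 indicates what a worst case must look like. Each cycle should last about $\omega^{-1/2}$ steps and reduce $\Delta$ by a fraction of about $1/(\omega\kappa)$.

We start from the two-cycles of the restarted linear method studied by Forsythe [10]; see [5] for recent developments. We choose the eigenvalues so that $\|g_k\|^2$ falls by a factor of order $1/\omega$ in the last step of each cycle. A perturbation of relative size $\omega$ is then enough to make $\beta_k$ vanish. The main difficulty is to make the perturbed orbit repeat exactly, up to scaling.

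In this section, the constants in $O(\cdot)$ are absolute. We write $U\asymp V$ if $U/V$ lies between two positive absolute constants, and $\|x\|_A^2=x^TAx$.

**Lemma 4.1.** *There are constants $N_0$ and $\epsilon_0>0$ with the following property. Let $N\ge N_0$ be an integer, $0<\epsilon\le\epsilon_0$, $p=N+4$ and $\Lambda=2N^2$. Then there exist a diagonal matrix $A$ of order $p+1$ with spectrum in $[\epsilon,\Lambda+2]$, a diagonal matrix $S$ with entries $\pm1$, a point $x_0$ and numbers $\gamma,\rho$ as follows. The linear conjugate gradient method for $\frac12x^TAx$, started at $x_0$, has nonzero gradients $g_0,\dots,g_p$, and*

$$\hat g:=g_p+\gamma(g_{p-1}-g_{p-2})=\rho Sg_0,\qquad\hat g^Tg_{p-1}=\|\hat g\|^2, \tag{4.1}$$

$$\gamma\asymp1/\Lambda,\qquad\rho=1+O(\epsilon),\qquad\|s_{p-2}\|_A=O(1),\qquad\|x_p\|_A\ge1, \tag{4.2}$$

$$\|g_{p-1}\|^2\asymp\Lambda,\qquad\|g_1\|^2=O(\Lambda),\qquad-g_{p-1}^TSg_1\asymp\Lambda. \tag{4.3}$$

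*Proof.* We use two parameters, $\eta\in(0,1]$ and $\tau\in[1,3]$. The symbol $o(1)$ stands for $O(1/N+\epsilon)$, uniformly in these parameters.

(i) *Nodes and weights.* Let $\zeta_0<\dots<\zeta_p$ be the numbers

$$0,\ 1,\ 2,\ 3,\ 2^2,\ 3^2,\ \dots,\ N^2,\ \Lambda,\ \Lambda+\eta.$$

We call all but the last two *low* nodes. Put $w_i=\prod_{j\ne0}\zeta_j\big/\prod_{j\ne i}|\zeta_i-\zeta_j|$, so that $w_0=1$. The formula for divided differences shows that

$$\sum_i(-1)^iw_iP(\zeta_i)=0\quad\text{for every polynomial }P\text{ of degree less than }p. \tag{4.4}$$

For $1\le j\le N$, the weight of the node $j^2$ is

$$\frac{2(N!)^2}{(N-j)!\,(N+j)!}\cdot\frac6{|j^2-2|\,|j^2-3|}\cdot\frac{\Lambda(\Lambda+\eta)}{(\Lambda-j^2)(\Lambda+\eta-j^2)}.$$

This is $O(j^{-4})$, and it is at least $3$ for $j=1$. The weights of the nodes $2$ and $3$ are $O(1)$, because $\prod_{j\ge2}j^2/(j^2-3)$ converges. Hence

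$$\sum_{\rm low}w_i\asymp1,\qquad B:=\sum_{\rm low}w_i\zeta_i\asymp1,\qquad\sum_{\rm low}w_i\zeta_i^2=O(N). \tag{4.5}$$

For the last two nodes, we have

$$w_p\le w_{p-1}=\frac{\Lambda+\eta}\eta\prod_{j=1}^{p-2}\frac{\zeta_j}{\Lambda-\zeta_j},$$

and the product is at most $6/N^6$. So the continuous function

$$Y(\eta)=\Lambda(w_{p-1}+w_p)/B$$

is $O(N^{-2})$ at $\eta=1$ and tends to infinity as $\eta\to0$. From now on we restrict $\eta$ to an interval $[\eta_1,\eta_2]$ on which $\frac34\le Y\le\frac54$, with $Y(\eta_1)=\frac54$ and $Y(\eta_2)=\frac34$.

(ii) *The starting point.* Define

$$Q(\zeta)=1+\tau\frac\zeta\Lambda-(\tau+2)\frac{\zeta^2}{\Lambda^2},\qquad Q_i=Q(\zeta_i).$$

At the low nodes, $\frac34\le Q_i\le\frac32$. At the other two, $Q_i=-1+O(1/\Lambda)$. Let

$$\lambda_i=\epsilon+\zeta_i,\quad A={\rm diag}(\lambda_i),\quad S={\rm diag}\big((-1)^i\,{\rm sign}\,Q_i\big),\quad(g_0)_i=\sqrt{w_i|Q_i|},\quad x_0=A^{-1}g_0.$$

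The eigenvalues are distinct and no component of $g_0$ vanishes. Thus $g_0,\dots,g_p$ form an orthogonal basis in which $A$ is tridiagonal. Write $a=g_{p-2}$, $b=g_{p-1}$ and $c=g_p$.

The vector $c$ spans the orthogonal complement of ${\rm span}\{g_0,Ag_0,\dots,A^{p-1}g_0\}$. By (4.4), there is therefore a number $\rho_0\ne0$ such that

$$c_i=\rho_0(-1)^i\sqrt{w_i/|Q_i|},\qquad\hat c:=Q(A-\epsilon I)\,c=\rho_0Sg_0. \tag{4.6}$$

Since $c$ is orthogonal to $x_j-x_p$, we also have

$$g_j^Tx_p=c^Tx_p,\qquad0\le j\le p. \tag{4.7}$$

For $j=0$, this says that $\sum_i(-1)^iw_i/\lambda_i=\rho_0\sum_iw_i/(|Q_i|\lambda_i)$. Both sums are $1/\epsilon+O(1)$, so $\rho_0=1+O(\epsilon)$. It follows that $\|x_0\|_A^2$ and $\|x_p\|_A^2$ are both $1/\epsilon+O(1)$. Their difference is $\sum_{j<p}\|s_j\|_A^2$, which proves the last two relations in (4.2).

(iii) *Moment estimates.* Let $K=\|c\|^2\asymp1$. We split each sum between the low nodes and the last two, and use (4.5) and (4.6). This gives

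$$\begin{aligned}
&\hat c^Tc,\ \ \|\hat c\|^2,\ \ \|g_0\|^2=K+o(1),\\
&c^TAc,\ \ g_0^TAg_0=(1+Y)B+o(1),\qquad\hat c^TAc=(1-Y)B+o(1),\\
&\|Ac\|^2,\ \ \|Ag_0\|^2,\ \ -\hat c^TA^2c=(YB+o(1))\,\Lambda.
\end{aligned} \tag{4.8}$$

By tridiagonality, $Ac=\vartheta c-\vartheta'b$, where $\vartheta=c^TAc/K\asymp1$. Multiplying by $x_p$ and using (4.7), we get $K=(\vartheta-\vartheta')\|x_p\|_A^2$. Hence $\vartheta'=\vartheta+O(\epsilon)$. From $b=(\vartheta c-Ac)/\vartheta'$ and (4.8), we now obtain

$$\|b\|^2\asymp\Lambda,\qquad b^TA\hat c\asymp\Lambda,\qquad b^T\hat c=\frac{2Y}{1+Y}K+o(1). \tag{4.9}$$

Also, $g_1=g_0-\alpha_0Ag_0$ with $\alpha_0=\|g_0\|^2/g_0^TAg_0\asymp1$. Thus $\|g_1\|^2=O(\Lambda)$ and $-Sg_1=(\alpha_0A\hat c-\hat c)/\rho_0$. Together with (4.9), this proves (4.3).

(iv) *Choice of $\eta$ and $\tau$.* Since $Q$ has degree two, we can write $\hat c=\gamma_aa+\gamma_bb+\gamma_cc$. By orthogonality and (4.5),

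$$\gamma_c-1=\frac{\rho_0^2}K\sum_iw_i\frac{Q_i-1}{|Q_i|}=\frac B{K\Lambda}\big(\tau-2Y+o(1)\big). \tag{4.10}$$

By (4.7) and $Q_0=1$,

$$\gamma_a+\gamma_b+\gamma_c-1=\frac{\rho_0^2}{\|x_p\|_A^2}\sum_{i\ge1}w_i\frac{Q_i-1}{|Q_i|\lambda_i}=O(\epsilon/\Lambda). \tag{4.11}$$

Consider the following two continuous functions on the rectangle $[\eta_1,\eta_2]\times[1,3]$:

$$F_1=\gamma_a+\gamma_b=\frac B{K\Lambda}\big(2Y-\tau+o(1)\big),\qquad F_2=\gamma_c\,b^T\hat c-\|\hat c\|^2=K\left(\frac{Y-1}{Y+1}+o(1)\right).$$

For large $N$ and small $\epsilon$, $F_1$ is positive on the side $\tau=1$ and negative on the side $\tau=3$. Likewise, $F_2$ is positive on the side $\eta=\eta_1$ and negative on the side $\eta=\eta_2$. By the Poincaré-Miranda theorem [17], two continuous functions with such signs on the opposite sides of a rectangle have a common zero.

At this zero, set $\gamma=\gamma_b/\gamma_c$ and $\rho=\rho_0/\gamma_c$. Then $\hat g=\hat c/\gamma_c$, and (4.1) holds. By (4.11), $\rho=1+O(\epsilon)$. Finally, $\gamma\|b\|^2=\hat g^Tb=\|\hat g\|^2\asymp1$, so $\gamma\asymp1/\Lambda$. □

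We now modify the quadratic so that the step $s_{p-2}$ is lengthened by the factor $1+\gamma$, while the other steps of the cycle are unchanged.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $0<\omega\le1$ and $\kappa\ge C/\omega$. Then there exist an integer $p\le C/\sqrt\omega$, a function $f$ on $\mathcal R^{p+1}$ and a starting point such that:*

*(i) $f$ satisfies Assumption 1.1 with $L/\mu=\kappa$, and (2.1) with $\delta=\omega$. In particular, $\omega(f)\le\omega$.*

*(ii) The method (1.2)-(1.3), with exact line searches and no restarts, has $\beta_k=0$ whenever $p$ divides $k+1$. For all other $k$, it has $g_{k+1}^Tg_k=0$ and $\beta_k=\beta_k^{FR}$.*

*(iii) Its iterates satisfy*

$$\Delta_k\ge\frac{\Delta_0}2\exp\left(-\frac{Ck}{\sqrt\omega\,\kappa}\right)\quad\text{for all }k\ge0. \tag{4.12}$$

*Proof.* Take the data of Lemma 4.1. In this proof, $x_j$, $g_j$, $d_j$ and $s_j$ refer to the linear method of that lemma. Put

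$$s=s_{p-2},\qquad b=g_{p-1},\qquad v=-Sg_1,\qquad X=x_{p-1}+\gamma s.$$

Then $AX=b+\gamma As$ and $s^TAX=\gamma\|s\|_A^2$. Also, $\|X\|_A\ge\|x_{p-1}\|_A\ge\|x_p\|_A\ge1$.

First we separate $X$ from the other points of the intended orbit. If $\|z\|_A\le R$, then (4.2) gives

$$\|A(X+z)-b\|=O\big((R+1/\Lambda)\sqrt\Lambda\big).$$

By (4.3), we can fix an absolute constant $R\in(0,1]$ such that, for large $N$, both $b^TAx$ and $v^TAx$ are positive at every nonzero point of the closed cone

$$\mathcal C=\{t(X+z):\ t\ge0,\ z^TAX=0,\ \|z\|_A\le R\}.$$

Since the $g_j$ are orthogonal, $b^TAx=0$ at $x_0,\dots,x_{p-2}$. For the same reason, $v^TAx\le0$ at $Sx_0,\dots,Sx_{p-2}$ and at $SX$. So none of these points lies in $\mathcal C$.

Next we define a perturbation supported in $\mathcal C$. Fix a smooth function $\varphi$ that equals one near $0$ and vanishes on $[1,\infty)$. Write each point as $x=tX+z$ with $z^TAX=0$, and let

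$$\Psi(z)=-\gamma\,s^TA\left(z+\tfrac12X\right)\varphi\left(\|z\|_A^2/R^2\right),\qquad\psi(x)=\begin{cases}t^2\,\Psi(z/t),&t>0,\\0,&t\le0.\end{cases}$$

The function $\psi$ vanishes outside $\mathcal C$ and is smooth away from the origin. It is positively homogeneous of degree two, and hence continuously differentiable everywhere. Differentiating along $X$ and along $z$ shows that

$$\nabla\psi(X)=-\gamma As.$$

By (4.2), $\Psi$ and its first two derivatives are $O(\gamma)$ in the norm $\|\cdot\|_A$. For $t>0$, the second derivative of $\psi$ along a vector $\dot x=\dot tX+\dot z$ is

$$2\dot t^2\Psi+2\dot t\,\Psi'[u]+\Psi''[u,u],\qquad u=\dot z-\dot t\,z/t,$$

where $\Psi$ and its derivatives are evaluated at $z/t$. On $\mathcal C$, we have $|\dot t|\le\|\dot x\|_A$ and $\|u\|_A\le2\|\dot x\|_A$. So this second derivative is $O(\gamma)\|\dot x\|_A^2$. Consequently,

$$f(x)=\tfrac12x^TAx+\psi(x)+\psi(Sx) \tag{4.13}$$

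satisfies (2.1) with $\delta=O(N^{-2})$. For large $N$, its condition number is at most $3N^2/\epsilon$. Its minimizer is the origin, and $f(\rho Sx)=\rho^2f(x)$.

Now we follow the method on $f$. By construction,

$$\nabla f(x_j)=g_j\quad(j\le p-2),\qquad\nabla f(X)=b.$$

Since $b^Td_{p-2}=0$, the method visits $x_0,\dots,x_{p-2},X$ and generates the directions $d_0,\dots,d_{p-1}$ of the linear method.

By (4.1), the point $X+s_{p-1}=x_p+\gamma s$ equals $\rho Sx_0$. The gradient of $f$ there is $\rho Sg_0=\hat g$, and

$$\hat g^Td_{p-1}=g_p^Td_{p-1}+\gamma\,s^TAd_{p-1}=0.$$

So $\rho Sx_0$ is the next iterate. Again by (4.1),

$$\beta_{p-1}=\hat g^T(\hat g-b)/\|b\|^2=0.$$

The method thus starts afresh at $\rho Sx_0$. By the symmetry of $f$, each later cycle is the image of the preceding one under $\rho S$. This proves (ii). As the function values decrease, it also gives $\Delta_k\ge\rho^{2\lceil k/p\rceil}\Delta_0$.

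Finally, choose $N=\lceil C_1/\sqrt\omega\,\rceil$ with a large absolute constant $C_1$, and let $\epsilon=3N^2/\kappa$. If $C$ is large, then $\epsilon$ is small enough for Lemma 4.1 and for $\rho^2\ge\frac12$. Then (i) holds. Since $\rho=1+O(\epsilon)$ and $\epsilon/p=O(1/(\sqrt\omega\,\kappa))$, we obtain (4.12). □

**Corollary 4.3.** *Let $\kappa\ge2$, $0<\omega\le0.01$, $0\le\sigma\le\omega$ and $0<\varepsilon\le1/4$. Consider the number of iterations that Algorithm 3.1 needs to reach $\Delta_k\le\varepsilon\Delta_0$. Take its worst case over all dimensions, starting points and admissible stepsizes, and over all $f$ satisfying Assumption 1.1 with $L/\mu=\kappa$ and $\omega(f)\le\omega$. For every $M$, this worst case is at least a positive absolute constant times*

$$(\sqrt\kappa+\sqrt\omega\,\kappa)\ln(1/\varepsilon).$$

*For $\sqrt\kappa\le M\le10\kappa$, it is also at most an absolute constant times this quantity.*

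*Proof.* The upper bound is Theorem 3.3 with $\nu=\omega$.

For the lower bound, we use exact line searches and first recall a classical quadratic example (see [10, 11]). For an integer $l\ge1$, let the eigenvalues be the $l+1$ extreme points of the Chebyshev polynomial of degree $l$ on $[1,\kappa]$. Define $g_0$ and $S$ as in Lemma 4.1, with these nodes and $Q\equiv1$. As in (4.6), the linear method gives $g_l=\rho_0Sg_0$. Its residual polynomial is therefore a multiple of the Chebyshev polynomial, and

$$\ln\frac1{\rho_0}=\ln\cosh\left(l\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)=O\left(\min\left\{\frac{l^2}\kappa,\frac l{\sqrt\kappa}\right\}\right). \tag{4.14}$$

On a quadratic, no method of the form (1.2) does better than the linear method. Since $l$ is arbitrary, (4.14) gives a lower bound of order $\sqrt\kappa\ln(1/\varepsilon)$. It remains to consider the case where $\omega\kappa$ exceeds a large absolute constant.

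Take $p$ from Theorem 4.2. If $M\ge p$, part (ii) of that theorem shows that Algorithm 3.1 generates the same iterates as the method without restarts, so (4.12) applies. If $M<p$, use the quadratic example with $l=M$. Every cycle then multiplies $\Delta$ by $\rho_0^2$. Since $M\le C/\sqrt\omega$, the relation (4.14) gives (4.12) with another absolute constant. □

**Remark 2.** By Theorem 4.2(ii), the usual safeguards leave the slow orbit unchanged when the line searches are exact. The truncations in [6, 12] are inactive because $\beta_k\ge0$. Powell's test $|\xi_k|\ge0.2$ calls for a restart along $-g_{k+1}$ only when $\beta_k$ is already zero. If $\omega\le10^{-3}$, every step passes the ratio test of [6], so the adaptive restart of that paper never occurs. Its periodic restart after $6n$ steps also has no effect if we pad the dimension to $n=2p$. Hence (4.12) holds for all these variants.

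**Remark 3.** Take $\omega=\kappa^{-1/2}$ with $\kappa$ large, and use exact line searches. In the worst case, Algorithm 3.1 then needs at least of order $\kappa^{3/4}\ln(1/\varepsilon)$ iterations, whatever $M$ is. The FR method of Theorem 3.4 needs only $O(\kappa^{1/2}\ln(1/\varepsilon))$. Since Powell [23], the tendency of PRP-type formulae to restart by themselves has been regarded as their advantage over the FR formula. On the function (4.13), this tendency is what makes them slower.

## 5 Conclusions and Discussions

When the ratio of Dai and Kou is controlled on all segments, it determines the worst-case complexity of their formula under accurate line searches and the restarts of Algorithm 3.1. The answer (1.7) shows that no tolerance independent of $\kappa$ can guarantee the speed of the linear method. The tolerance must be of order $1/\kappa$, whereas $1/\sqrt\kappa$ suffices for the restarted FR method.

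Our upper bounds count iterations rather than evaluations. They require $\sigma\le0.01$, so they do not cover the loose Wolfe search used in [6]. We have proved sharpness when $\sigma\le\omega$, and we do not know whether the term $\sqrt\sigma\,\kappa$ in Theorem 3.3 is sharp when line search errors dominate. The lower bound covers Algorithm 3.1 and the variants in Remark 2, but we have not proved it for arbitrary restart rules.

It would be interesting to find a hybrid of (1.3) and the FR formula that attains the bound of Theorem 3.4 without knowing $\nu$ and keeps the practical efficiency reported in [6]. We have not tested the cumulative restart rule numerically.
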